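\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem[style=remark]{remark}

\newcommand{\Cert}{\mathrm{C}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\gsym}{\gamma_{\mathrm{sym}}}
\newcommand{\gand}{\gamma_{\wedge}}

\title{A Simple Proof of Optimal Unambiguous DNFs and Alon-Saks-Seymour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Pabbaraju's theorems that an unambiguous DNF of width $O(n)$ on $n^2$ variables can have $0$-certificate complexity $\Omega(n^2)$, that this separation lifts through a three-bit gadget, and that it yields an optimal counterexample to the Alon-Saks-Seymour conjecture on $2^{\Theta(n^2)}$ vertices. Our DNF describes a round-robin tournament. It gives the quadratic separation with no randomness, and one union bound reduces its number of variables to $n^2$. We replace the spectral analysis behind the lifting theorem by a short induction in the style of the Sauer-Shelah lemma. The resulting lifting theorem holds for every Boolean function whose $0$-certificate complexity is at least half its number of variables.
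\end{abstract}

\section{Introduction}

Our starting point is a puzzle of Balodis, Ben-David, G\"o\"os, Jain and Kothari~\cite{BBGJK}, for which we need a few definitions.

\paragraph{Unambiguous DNFs.}
A DNF is an OR of terms, each an AND of literals. Its \emph{width} is the largest number of literals in a term, and it is \emph{unambiguous} if no input satisfies two terms. We write $\UC_1(f)$ for the least width of an unambiguous DNF computing $f$. For an input $v\in f^{-1}(0)$, let $\Cert_0(f,v)$ be the least size of a set $K$ of coordinates such that $f$ is $0$ on all inputs that agree with $v$ on $K$. The \emph{$0$-certificate complexity} $\Cert_0(f)$ is the maximum of $\Cert_0(f,v)$ over $v\in f^{-1}(0)$. Every $f$ obeys $\Cert_0(f)\le \UC_1(f)^2$~\cite{Goos}.

\paragraph{Puzzle I.} How close to $\UC_1(f)^2$ can $\Cert_0(f)$ be?

\subsection{A Simple Optimal Solution to Puzzle I}

Balodis et al.~\cite{BBGJK} came within polylogarithmic factors of the upper bound, and Pabbaraju~\cite[Theorem 1]{Pab} came within a constant factor. We reprove the latter result in the following form.

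\begin{restatable}[Unambiguous DNFs]{theorem}{ThmDNF}
\label{thm:dnf}
For every $n\ge 2$, some function $f:\{0,1\}^{n^2}\to\{0,1\}$ with $f(\bzero)=0$ has
\[
\UC_1(f)\le 40n,\qquad \Cert_0(f)\ge \Cert_0(f,\bzero)\ge \tfrac34 n^2 .
\]
\end{restatable}

The original proof builds a system of set-pairs from random permutations, and Ambainis, Iraids and Kokainis~\cite{AIK} use a probabilistic construction of the same kind. Ben-David and Kothari~\cite{BK} found a simple explicit function, defined through races and a champion, that has $\Cert_0=\Omega(n^2)$ and $\UC_1=O(n\log n)$ on $\widetilde O(n^3)$ variables. Our DNF combines a stripped-down form of their function, which loses no logarithm, with the reuse of variables found in~\cite{Pab}.

\subsection{Application: Lifting and Alon-Saks-Seymour}

Let $\chi(G)$ be the chromatic number of a graph $G$, and let $\bp(G)$ be the least number of bicliques (complete bipartite graphs) that partition its edges. The Alon-Saks-Seymour conjecture asserted that $\chi(G)\le\bp(G)+1$. Huang and Sudakov~\cite{HS} found the first counterexample. Larger gaps followed in~\cite{Goos,BHT,BBGJK}, and Pabbaraju~\cite{Pab} finally matched the upper bound $\chi(G)\le\exp(O(\log^2\bp(G)))$ of~\cite{MV,Fox}.

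The hardest step in~\cite{Pab} is a lifting theorem. Given $f:\{0,1\}^N\to\{0,1\}$ and a two-party gadget $g$, write
\[
(f\circ g^N)(x,y)=f(g(x_1,y_1),\dots,g(x_N,y_N)).
\]
For a two-party function $h$, let $\Cov_0(h)$ be the least number of rectangles $X\times Y$ whose union is $h^{-1}(0)$. The general theorem of G\"o\"os, Lovett, Meka, Watson and Zuckerman~\cite{GLMWZ} bounds $\Cov_0(f\circ g^N)$ from below in terms of $\Cert_0(f)$, but its gadget has $\Theta(\log N)$ bits, too many for an optimal counterexample. Pabbaraju~\cite[Theorem 2]{Pab} showed that three bits suffice for the particular DNF of that paper. We show that the structure of the DNF is not needed.

\begin{restatable}[Constant-gadget Lifting]{theorem}{ThmLift}
\label{thm:lift}
Let $g:\{0,1\}^3\times\{0,1\}^3\to\{0,1\}$ be the inner product modulo $2$. Every $f:\{0,1\}^N\to\{0,1\}$ with $\Cert_0(f)\ge N/2$ has
\[
\Cov_0(f\circ g^N)\ge e^{N/162}.
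\]
\end{restatable}

With $N=n^2$, the hypothesis holds both for our DNF and for the DNF of~\cite{Pab}. The lemma behind Theorem~\ref{thm:lift} also gives the optimal counterexample~\cite[Theorem 3]{Pab}, including its optimal number of vertices.

\begin{restatable}[Optimal Refutation of Alon-Saks-Seymour]{theorem}{ThmASS}
\label{thm:ass}
For every $n\ge2$, some graph $G$ on $3^{n^2}$ vertices has
\[
\bp(G)\le 6^{40n},\qquad \chi(G)\ge e^{n^2/72}.
\]
In particular, these graphs satisfy $\chi(G)\ge\exp(\Omega(\log^2\bp(G)))$.
\end{restatable}

If more vertices are allowed, the graph can be made fully explicit (Remark~\ref{rem:explicit}).

The applications in~\cite{Pab} to Clique versus Independent Set, log-rank, degree, sensitivity and sample compression use only the statements of these three theorems, so they inherit the shorter proofs. The separation for approximate degree there is a further construction, which we do not revisit.

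\section{Overview of Techniques}

We outline the arguments, where their ideas come from, and which parts of the earlier proof they replace.

\paragraph{Unambiguous DNFs.}
Each of $n$ players owns some bits. Every two players hold a race, in which they show their bits in a prescribed order and the first to show a $1$ wins. The function asks whether one player wins all her races in $O(n)$ rounds altogether. There is at most one such player, so the DNF is unambiguous. The limit on rounds bounds the width. To rule out a player by fixing bits to $0$, one must delay her by $\Omega(n)$ rounds, and this has to be done for all $n$ players.

Comparing first occurrences in random orders is the mechanism of~\cite{Pab}, and a champion with a total budget appears in~\cite{BK}. A term in~\cite{Pab} specifies a whole block of variables. Its width is controlled by a tail bound for the minimum of a random subset and an exponential moment estimate, and its unambiguity by a case analysis on set-pairs. Here width and unambiguity hold by definition, for any orders. Randomness is used only to save variables.

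\paragraph{Constant-gadget Lifting.}
The larger simplification is in this step. As in~\cite{Pab}, we bound the number of diagonal entries in a $0$-rectangle. That paper builds a weighted adjacency matrix, diagonalizes it, and bounds its least eigenvalue through two-sided estimates for elementary symmetric polynomials. We use none of these steps. We split a set of ternary words by its last letter into $I_0,I_1,I_2$, and induct using
\[
|I_0|+|I_1|+|I_2|\le |I_0\cup I_1|+|I_1\cup I_2|+|I_0\cap I_2|.
\]
The two unions correspond to the two branches in Kaibel and Weltge's proof of the $1.5^N$ covering bound for unique disjointness~\cite{KW}, a bound that our lemma generalizes. The intersection comes from the inductive proof of the Sauer-Shelah lemma~\cite{Sauer,Shelah}, in Pajor's counting form~\cite{Pajor}.

\paragraph{Alon-Saks-Seymour.}
The graph in~\cite{Pab} is obtained from the lifted problem by a further reduction, quoted from~\cite{CHHH}. We define ours directly, following the pattern of Huang and Sudakov~\cite{HS}: vertices are words, and adjacency is a Boolean function of their letter-by-letter comparison. The comparison we use is, up to renaming letters, the one of Graham and Pollak~\cite{GP} on $\{0,*,1\}$.

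\medskip
The only outside result in the proofs is Hoeffding's inequality~\cite{Hoeffding}: for $\delta\ge0$,
\begin{equation}
\label{eq:hoeffding}
\Pr[\mathrm{Bin}(N,p)\ge(p+\delta)N]\le e^{-2\delta^2N}.
\end{equation}

\section{Optimal Unambiguous DNF Separation}
\label{sec:dnf}

Say that a set $H$ of coordinates \emph{blocks} a Boolean function $f$ if $f(z)=0$ for every $z$ that vanishes on $H$. When $f(\bzero)=0$, the least size of a blocking set is $\Cert_0(f,\bzero)$.

\ThmDNF*

\begin{proof}
Let $\tau:[n]\times[20n]\to A$ be a table with $n$ rows and entries in a finite set $A$. We choose it at the end. Player $i\in[n]$ owns the variables $z_{i,s}$ for $s\in A$.

\paragraph{The DNF.}
In round $t\in[20n]$ of the race between $i$ and $j$, player $i$ shows $z_{i,\tau(j,t)}$ and player $j$ shows $z_{j,\tau(i,t)}$. We say that \emph{$i$ beats $j$ in round $t$} if $i$ shows a $1$ in round $t$ and the other $2t-1$ bits shown in the first $t$ rounds are $0$. This is a conjunction of at most $2t$ literals. For each $i\in[n]$ and each tuple $(t_j)_{j\ne i}$ of positive integers with sum at most $20n$, form the term
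\[
\bigwedge_{j\ne i}\ (\text{$i$ beats $j$ in round $t_j$}).
\]
Let $f$ be the OR of these terms. Its width is at most $40n$, and $f(\bzero)=0$. On any input, a race has at most one winner and one winning round. Two players cannot both win all their races, since they race each other. Hence at most one term is satisfied.

\paragraph{Blocking sets.}
Call $B\subseteq A$ \emph{heavy} if there are integers $\ell_1,\dots,\ell_n\ge0$ with sum $19n$ such that, for every $j$, the first $\ell_j$ entries of row $j$ lie in $B$. We claim that
\begin{equation}
\label{eq:heavy}
\text{if $H$ blocks $f$, then $H_i:=\{s:(i,s)\in H\}$ is heavy for every $i\in[n]$.}
\end{equation}
Suppose $H_i$ is not heavy. Let $\ell_j$ be the length of the longest prefix of row $j$ whose entries lie in $H_i$. Then $\sum_j\ell_j<19n$, since otherwise we could shorten the prefixes to total length exactly $19n$. Set $z_{i,s}=1$ for all $s\notin H_i$, and set every other variable to $0$. Player $i$ now beats each $j\ne i$ in round $\ell_j+1$, and these rounds sum to less than $20n$. So $f(z)=1$ although $z$ vanishes on $H$. This proves~\eqref{eq:heavy}.

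If all entries of $\tau$ are distinct, heavy sets have size at least $19n$. We then already have an explicit function with $\Cert_0(f)\ge19n^2$, on $20n^3$ variables.

\paragraph{Choosing the table.}
To get $n^2$ variables, take $A=[n]$ and choose the entries of $\tau$ independently and uniformly. There are $2^n$ sets $B$ and $\binom{20n-1}{n-1}\le(20e)^n$ tuples $(\ell_1,\dots,\ell_n)$, and each tuple specifies $19n$ cells of the table. So the probability that some $B$ with $|B|\le3n/4$ is heavy is at most
\[
2^n\,(20e)^n\,(3/4)^{19n}<1,
\]
as $40e<109$ and $(3/4)^{19}<1/200$. Fix a table with no such $B$. By~\eqref{eq:heavy}, every blocking set has $|H|=\sum_i|H_i|\ge\frac34n^2$.
\end{proof}

\section{Constant-gadget Lifting}
\label{sec:lifting}

We first prove a counting lemma for ternary words, and then deduce Theorem~\ref{thm:lift}.

\subsection{Ternary Gadgets}

A \emph{ternary gadget} is a map $\gamma:\{0,1,2\}^2\to\{0,1\}$ such that $\gamma(2,0)=1$, and $\gamma(a,b)=0$ whenever $|a-b|\le1$. Only $\gamma(0,2)$ is left free, so there are two of them:
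\[
\gand(a,b)=\Ind[a=2]\cdot\Ind[b=0],\qquad \gsym(a,b)=\Ind[\,|a-b|=2\,].
\]
For words $x,y\in\{0,1,2\}^N$, we write $\gamma(x,y)\in\{0,1\}^N$ for the coordinatewise value. Fix a ternary gadget $\gamma$. A set $I\subseteq\{0,1,2\}^N$ is \emph{$f$-free} if $f(\gamma(x,y))=0$ for all $x,y\in I$, including $x=y$.

\subsection{Bounding Free Sets}

Let $\pi(f)$ be the probability that $H$ blocks $f$, where $H$ contains each coordinate independently with probability $2/3$.

\begin{lemma}[Free Sets Are Small]
\label{lem:free}
For either ternary gadget and every $f:\{0,1\}^N\to\{0,1\}$, each $f$-free set $I$ has $|I|\le3^N\pi(f)$.
\end{lemma}

\begin{proof}
We induct on $N$. If $N=0$, then either $f=0$ and $\pi(f)=1$, or $f=1$ and $I$ is empty.

For $N\ge1$, define two functions of $N-1$ variables:
\[
f_0(z)=f(z,0),\qquad f_*(z)=f(z,0)\vee f(z,1).
\]
Let $H\subseteq[N-1]$. Then $H\cup\{N\}$ blocks $f$ exactly when $H$ blocks $f_0$, and $H$ blocks $f$ exactly when $H$ blocks $f_*$. Therefore $3\pi(f)=2\pi(f_0)+\pi(f_*)$.

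Consider the slices $I_a=\{x:(x,a)\in I\}$. The sets $I_0\cup I_1$ and $I_1\cup I_2$ are $f_0$-free, because $\gamma$ vanishes on $\{0,1\}^2$ and on $\{1,2\}^2$. The set $I_0\cap I_2$ is $f_*$-free. Indeed, for $x,y\in I_0\cap I_2$, the words $(x,0),(y,0)\in I$ give $f(\gamma(x,y),0)=0$, and the words $(x,2),(y,0)\in I$ give $f(\gamma(x,y),1)=0$.

A word in one slice lies in at least one of the two unions. A word in two slices lies in both unions, and a word in all three also lies in the intersection. By induction,
\[
|I|\le|I_0\cup I_1|+|I_1\cup I_2|+|I_0\cap I_2|
\le3^{N-1}\bigl(2\pi(f_0)+\pi(f_*)\bigr)=3^N\pi(f).\qedhere
\]
\end{proof}

\subsection{From Free Sets to Rectangle Covers}

\ThmLift*

\begin{proof}
Pick $v\in f^{-1}(0)$ with $\Cert_0(f,v)\ge N/2$, and define a function of $2N$ variables by
\[
F(z)=f\bigl((v_u\oplus z_{u,1}\oplus z_{u,2})_{u\in[N]}\bigr).
\]
For $H\subseteq[N]\times[2]$, let $K$ be the set of $u$ with both $(u,1)$ and $(u,2)$ in $H$. Every input to $f$ that agrees with $v$ on $K$ arises from some $z$ vanishing on $H$. So if $H$ blocks $F$, then $|K|\ge \Cert_0(f,v)\ge N/2$. For the random $H$ in the definition of $\pi(F)$, the size of $K$ is distributed as $\mathrm{Bin}(N,4/9)$. Thus~\eqref{eq:hoeffding} with $\delta=1/18$ gives $\pi(F)\le e^{-N/162}$.

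Let $h=f\circ g^N$. Turn each word $x\in\{0,1,2\}^{[N]\times[2]}$ into a row $\alpha(x)$ and a column $\beta(x)$ of $h$ by
\[
\alpha(x)_u=\bigl(v_u,\ \Ind[x_{u,1}=2],\ \Ind[x_{u,2}=2]\bigr),\qquad
\beta(x)_u=\bigl(1,\ \Ind[x_{u,1}=0],\ \Ind[x_{u,2}=0]\bigr).
\]
Then $h(\alpha(x),\beta(y))=F(\gand(x,y))$. Hence, for any rectangle $X\times Y\subseteq h^{-1}(0)$, the set
\[
\{x:\alpha(x)\in X\text{ and }\beta(x)\in Y\}
\]
is $F$-free for $\gand$. Since $h(\alpha(x),\beta(x))=f(v)=0$ for every $x$, a cover of $h^{-1}(0)$ by rectangles gives a cover of all $3^{2N}$ words by such sets. By Lemma~\ref{lem:free}, it has at least $1/\pi(F)\ge e^{N/162}$ members.
\end{proof}

\begin{remark}[Other Gadgets]
For the DNF of Theorem~\ref{thm:dnf}, there is no need to double the variables, since $\pi(f)\le e^{-n^2/72}$ by~\eqref{eq:pi} below. The covering argument then gives $\Cov_0\ge e^{n^2/72}$ for the one-bit AND gadget, using $\gand$. It gives the same bound for the cyclic gadget of~\cite{Pab}, whose restriction to $\{0,1,2\}\subseteq\mathbb Z_8$ is $\gsym$.
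\end{remark}

\begin{remark}[General Functions]
Let $c=\Cert_0(f)\ge1$. With $k$ copies of each variable in place of two, a union bound gives $\pi(F)\le\binom Nc(2/3)^{kc}$. So the inner product $g$ on $k+1$ bits has $\Cov_0(f\circ g^N)\ge(3/2)^{kc}/\binom Nc$, and $O(\log(2N/c))$ bits suffice for $\log\Cov_0=\Omega(c)$. Pabbaraju asks about lifting all functions with one constant-sized gadget. Our bound does not settle this when $c=o(N)$.
\end{remark}

\section{Optimal Refutation of Alon-Saks-Seymour}
\label{sec:ass}

This section uses only Theorem~\ref{thm:dnf} and Lemma~\ref{lem:free}.

\ThmASS*

\begin{proof}
Let $f$ be the DNF of Theorem~\ref{thm:dnf}, and put $N=n^2$ and $w=40n$. The vertex set of $G$ is $\{0,1,2\}^N$, and $x,y$ are adjacent when $f(\gsym(x,y))=1$. This relation is symmetric, and it has no loops because $f(\bzero)=0$.

\paragraph{Lower-bounding $\chi(G)$.}
Independent sets of $G$ are $f$-free for $\gsym$, so Lemma~\ref{lem:free} gives $\chi(G)\ge1/\pi(f)$. Every blocking set has size at least $3N/4$. By~\eqref{eq:hoeffding} with $\delta=1/12$,
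\begin{equation}
\label{eq:pi}
\pi(f)\le\Pr[\mathrm{Bin}(N,2/3)\ge3N/4]\le e^{-N/72}.
\end{equation}

\paragraph{Upper-bounding $\bp(G)$.}
Discard any unsatisfiable terms. The others define disjoint subcubes of density at least $2^{-w}$, so there are at most $2^w$ of them. For a term $T$, let $V_T$ be its set of variables, and fix some $u_T\in V_T$ that occurs unnegated in $T$. There is one because $f(\bzero)=0$. For every $\sigma\in\{0,1,2\}^{V_T}$ with $\sigma_{u_T}=2$, let
\[
X_{T,\sigma}=\{x: x|_{V_T}=\sigma\},\qquad
Y_{T,\sigma}=\{y:\gsym(\sigma,y|_{V_T})\text{ satisfies }T\}.
\]
These sets are disjoint, since $y_{u_T}=0$ for all $y\in Y_{T,\sigma}$, and every pair between them is an edge.

Each edge $\{x,y\}$ lies in exactly one of these bicliques. The term $T$ has to be the unique term satisfied by $\gsym(x,y)$. For this term, $\{x_{u_T},y_{u_T}\}=\{0,2\}$, and the one $\sigma$ that works is the restriction to $V_T$ of the endpoint with a $2$ at $u_T$. Hence $\bp(G)\le2^w\cdot3^w=6^{40n}$.

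Finally, $\log\bp(G)=O(n)$ and $\log\chi(G)=\Omega(n^2)$ give the last assertion.
\end{proof}

\begin{remark}[An Explicit Graph]
\label{rem:explicit}
Apply the same construction to the explicit DNF of Section~\ref{sec:dnf}, whose table has distinct entries. The bound $\bp(G)\le6^{40n}$ is unchanged. For the random $H$ defining $\pi(f)$, the sets $H_1,\dots,H_n$ are independent, and each is heavy with probability at most $(20e)^n(2/3)^{19n}\le2^{-n}$. By~\eqref{eq:heavy}, $\chi(G)\ge1/\pi(f)\ge2^{n^2}$. So an explicit graph on $3^{20n^3}$ vertices also achieves $\chi(G)\ge\exp(\Omega(\log^2\bp(G)))$.
\end{remark}

\end{document}
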